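\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\tb}{\bar\tau}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{Asymptotically optimal consensus rate and unbounded\\ time delays for the Hegselmann-Krause model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the all-to-all Hegselmann-Krause model with $N$ agents and a common time variable delay $\tau(t)$. For $\tau(t)\le\tb$, we show that the best decay rate valid uniformly over continuous influence functions with values in $[\psi_0,K]$, $0<\psi_0<K$, is asymptotic, as $\tb\to\infty$, to $2e^{-K\tb/2}/\tb$ if $N\ge3$ and to $2e^{-K\tb}/\tb$ if $N=2$. We then allow unbounded delays. On the line, for a positive, locally Lipschitz influence function $\tilde\psi$ of the distance, consensus holds for all continuous delays with $t-\tau(t)\to\infty$ if and only if $N\ge3$ and $r\tilde\psi(r)$ is strictly increasing. In any dimension, it holds for strongly monotone Lipschitz forces when $N$ is large enough.
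\end{abstract}

\section{Introduction}

In the Hegselmann-Krause model \cite{HK}, and in its second order counterpart due to Cucker and Smale \cite{CS}, each agent moves towards the states of the others. Since information takes time to travel, one wants to know how much delay the group can tolerate, and how much the delay slows down the agreement.

Consensus under a smallness condition on the delay was proved in \cite{CPP}. For constant delays such conditions were removed by Haskovec \cite{H1} and, for the Cucker-Smale model, by Rodriguez Cartabia \cite{RC}. Continelli and Pignotti \cite{CP} then obtained exponential consensus for every bounded continuous delay, with a rate independent of the number of agents. Later works treat pair dependent delays, networks and communication failures \cite{HRC,CCP1,CCP2}, additional reaction delays \cite{CHP}, and fading memory \cite{PW}; see \cite{PC} for linear systems. For the different model with normalized weights, a rate of the order of the inverse of the delay bound is known when there are at least three agents \cite{H2}.

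Here we improve the main theorem of \cite{CP} in two ways. Under its hypotheses, we find the optimal rate for large delays, including the leading constant. Moreover, we study when the bound on the delay can be dropped altogether. To our knowledge, neither question has been answered before for this model.

Let $x_i(t)\in\R^d$, $i=1,\dots,N$, $N\ge2$, be the opinions of the agents. They obey
\begin{equation}\label{hk}
\frac{d}{dt}x_i(t)=\frac1{N-1}\sum_{j:j\ne i}\psi\big(x_i(t),x_j(\sigma(t))\big)\big(x_j(\sigma(t))-x_i(t)\big),\qquad \sigma(t):=t-\tau(t),
\end{equation}
for $t>0$. The influence function $\psi:\R^d\times\R^d\to(0,\infty)$ and the delay $\tau:[0,\infty)\to[0,\infty)$ are continuous. Continuous initial data are given on an interval $[-\tau_0,0]$ such that $\sigma\ge-\tau_0$. When
\begin{equation}\label{bounded}
0\le\tau(t)\le\tb,\qquad\forall t\ge0,
\end{equation}
for some $\tb>0$, we take $\tau_0=\tb$. The existence theory can be found in \cite{HL}; our estimates apply to every solution.

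Let $\Omega$ be the convex hull of all the values of the initial data, let $D_0$ be its diameter, and fix constants such that
\begin{equation}\label{bounds}
0<\psi_0\le\psi\le K\qquad\text{on }\Omega\times\Omega.
\end{equation}

\begin{defn}
The diameter of a solution is $d(t):=\max_{i,j}|x_i(t)-x_j(t)|$. The solution \emph{converges to consensus} if $d(t)\to0$ as $t\to\infty$.
\end{defn}

Under \eqref{bounded}, Theorem 1.1 of \cite{CP} gives $d(t)\le D_0e^{-\gamma(t-2\tb)}$. The rate found in its proof depends only on $\psi_0$, $K=\|\psi\|_\infty$ and $\tb$, and it is asymptotic to $e^{-3K\tb}/(3\tb)$ as $\tb\to\infty$. The factor $e^{-3K\tb}$ is also present in the recent estimate \cite[Proposition 3.6]{CCP2}, specialized to the complete graph. Throughout the paper we set
$$
\ell:=\tb/2\quad\text{if }N\ge3,\qquad\qquad \ell:=\tb\quad\text{if }N=2.
$$

\begin{thm}\label{main}
Assume \eqref{bounded} and \eqref{bounds}. For every solution to \eqref{hk} there is $x_\infty\in\R^d$ such that
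\begin{equation}\label{decay}
\max\Big\{d(t),\ \max_i|x_i(t)-x_\infty|\Big\}\le2D_0e^{-\gamma t},\qquad\forall t\ge0,
\end{equation}
where $\gamma$ can be chosen as follows.
\begin{itemize}
\item[(i)] For every $\tb>0$, $\displaystyle\gamma=\frac{\psi_0\,e^{-K\ell}}{20(1+3K\tb)}$.
\item[(ii)] For every $\eta\in(0,2)$, $\displaystyle\gamma=(2-\eta)\frac{e^{-K\ell}}{\tb}$, provided that $\tb$ exceeds a threshold depending only on $\eta,\psi_0,K$.
\end{itemize}
\end{thm}

Neither the exponent nor the constant $2$ in (ii) can be improved.

\begin{thm}\label{sharp}
Fix $N\ge2$, $d\ge1$, $0<\psi_0<K$ and $\tb>(\ln2)/K$. Suppose that $C,\gamma>0$ are such that $d(t)\le CD_0e^{-\gamma t}$, $t\ge0$, for all smooth $\psi$ with values in $[\psi_0,K]$, all continuous delays satisfying \eqref{bounded} and all solutions to \eqref{hk}. Then
$$
\gamma\le-\frac1\ell\ln\Big(1-\frac{2\ell}{\tb}e^{-K\ell}\Big).
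$$
The right-hand side is asymptotic to $2e^{-K\ell}/\tb$ as $\tb\to\infty$.
\end{thm}

To go further, one must therefore use more than the bounds \eqref{bounds}. The relevant property is the monotonicity of the force $F(x,y):=\psi(x,y)(y-x)$. It gives a much faster decay, and it allows us to replace \eqref{bounded} by
\begin{equation}\label{forget}
\lim_{t\to\infty}\,(t-\tau(t))=\infty .
\end{equation}
This condition, familiar from asynchronous computation \cite{BT}, only says that old information is eventually discarded.

\begin{thm}\label{mono}
Assume that, for some $\mu,L>0$ and all $x,x',y,y'\in\Omega$,
\begin{equation}\label{muL}
\langle F(x,y)-F(x',y),x-x'\rangle\le-\mu|x-x'|^2,\qquad|F(x,y)-F(x,y')|\le L|y-y'|,
\end{equation}
and that $N-1>L/\mu$. If \eqref{forget} holds, then every solution to \eqref{hk} converges to consensus. If \eqref{bounded} holds, then
\begin{equation}\label{fast}
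d(t)\le e^{-\gamma t}\max_{s\in[-\tb,0]}d(s),\quad\forall t\ge0,\qquad\text{where}\quad\gamma+\frac{L}{N-1}e^{\gamma\tb}=\mu .
\end{equation}
\end{thm}

The rate in \eqref{fast} is asymptotic to $\tb^{-1}\ln(\mu(N-1)/L)$ as $\tb\to\infty$, and it tends to $\mu$ as $N\to\infty$. For scalar opinions and weights depending on the distance, we have a complete characterization.

\begin{thm}\label{iff}
Let $d=1$, $N\ge2$ and $\psi(x,y)=\tilde\psi(|x-y|)$, with $\tilde\psi:[0,\infty)\to(0,\infty)$ locally Lipschitz. The following are equivalent.
\begin{itemize}
\item[(a)] For every continuous delay satisfying \eqref{forget}, every solution to \eqref{hk} converges to consensus.
\item[(b)] $N\ge3$ and $r\mapsto r\tilde\psi(r)$ is strictly increasing on $[0,\infty)$.
\end{itemize}
The implication (a)$\Rightarrow$(b) holds in every dimension.
\end{thm}

For example, for $\tilde\psi(r)=(1+r^2)^{-\beta}$, $d=1$ and $N\ge3$, property (a) holds exactly when $\beta\le1/2$. We do not determine the optimal condition on $N$ when $d\ge2$.

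Some of our tools are borrowed. Projections on a direction and diameters over time windows are used as in \cite{RC,CP}. Theorem \ref{mono} combines the standard contraction estimate for monotone fields with Halanay's inequality \cite{Hal}, which plays the same role in \cite{H2}. Sawtooth delays are classical extremal examples in stability theory (see e.g. \cite{Y}), and averaging by fast switching is a standard device in control theory. The main new point behind Theorem \ref{main} is that a slowly converging solution must travel back and forth between two extreme opinions, each trip taking a time close to $\ell$.

Sect.~\ref{prel} contains the auxiliary lemmas. Theorem \ref{main} is proved in Sect.~\ref{pmain} and Theorem \ref{sharp} in Sect.~\ref{opt}. Monotone forces are treated in Sect.~\ref{smono}, and Theorem \ref{iff} is proved in Sect.~\ref{unb}.

\section{Preliminaries}\label{prel}

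Given a solution to \eqref{hk} and $v\in\R^d$, the functions $u_i=\langle x_i,v\rangle$ solve a linear system
\begin{equation}\label{lin}
u_i'(t)=\frac1{N-1}\sum_{j:j\ne i}b_{ij}(t)\big(u_j(\sigma(t))-u_i(t)\big)=a_i(t)\big(y_i(t)-u_i(t)\big).
\end{equation}
Here the $b_{ij}$ are positive and continuous, $a_i=\frac1{N-1}\sum_{j\ne i}b_{ij}$, and $y_i(t)$ is a convex combination of the numbers $u_j(\sigma(t))$, $j\neq i$. We begin with a variant of \cite[Lemma 2.1]{CP}.

\begin{lem}\label{minp}
Let $T\ge0$ and $c\in\R$. Assume that, for all $i$, $u_i(T)\ge c$, and $y_i(t)\ge c$ whenever $\sigma(t)<T\le t$. Then $u_i(t)\ge c$ for all $i$ and $t\ge T$.
\end{lem}
\begin{proof}
Fix $T'>T$ and let $E:=\max_i\max_{[T,T']}(c-u_i)^+$ and $\bar a:=\max_i\sup_{[T,T']}a_i$. On $[T,T']$ we have $y_i\ge c-E$. The variation of constants formula gives $E\le(1-e^{-\bar a(T'-T)})E$, so $E=0$.
\end{proof}

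Applying the lemma in all directions $v$, we see that the opinions never leave $\Omega$. Hence $\psi_0\le b_{ij}\le K$. Under \eqref{bounded}, we also see that the compact sets
$$
\Omega(t):=\operatorname{conv}\{x_j(s):\ j=1,\dots,N,\ s\in[t-\tb,t]\},\qquad t\ge0,
$$
are nonincreasing. We denote their diameters by $D(t)$.

\begin{defn}
A \emph{normalized solution} is a solution to a system \eqref{lin} such that \eqref{bounded} holds, $\psi_0\le b_{ij}\le K$, and $0\le u_i\le1$ on $[-\tb,\infty)$. We set $\rho:=\psi_0/K$ and
$$
p:=\min_iu_i,\qquad q:=\min_i(1-u_i),\qquad P_i:=\frac1{N-1}\sum_{j:j\ne i}u_j,
$$
$$
m(t):=\min_{[t-\tb,t]}p,\qquad m^*(t):=\min_{[t-\tb,t]}q,\qquad g(t):=m(t)+m^*(t).
$$
\end{defn}

The map $u_i\mapsto1-u_i$ preserves normalized solutions and exchanges $(p,m)$ with $(q,m^*)$. We call it \emph{reflection}. By Lemma \ref{minp}, $m$ and $m^*$ are nondecreasing. From \eqref{lin} we get, for $t\ge0$,
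\begin{equation}\label{basic}
-Ku_i+\psi_0P_i(\sigma(t))\le u_i'\le-\psi_0u_i+KP_i(\sigma(t)),\qquad y_i(t)\ge\rho P_i(\sigma(t)).
\end{equation}
Moreover, if $c\le m(s)$, then $(u_i-c)'\ge-K(u_i-c)$ after time $s$. Thus
\begin{equation}\label{speed}
u_i(t)-c\ge e^{-K(t-s)}(u_i(s)-c),\qquad t\ge s\ge0,\quad c\le m(s).
\end{equation}
The same inequality follows for $p$ and for $\min_iP_i$. The choice $c=0$ is always allowed.

\begin{lem}\label{iter}
Let $T>0$ and $\kappa\in(0,1/2]$. If $g(T)\ge\kappa$ for all normalized solutions, then \eqref{decay} holds with $\gamma=\kappa/T$.
\end{lem}
\begin{proof}
Let $s\ge0$ with $D(s)>0$, and let $|v|=1$. The functions
$$
u_i(t)=\frac1{D(s)}\Big(\langle x_i(s+t),v\rangle-\min_{x\in\Omega(s)}\langle x,v\rangle\Big)
$$
form a normalized solution. So the width of $\Omega(s+T)$ in the direction $v$ is at most $(1-\kappa)D(s)$. As $v$ is arbitrary, $D(s+T)\le e^{-\kappa}D(s)$. Therefore $D(t)\le e^{\kappa}D_0e^{-\kappa t/T}\le 2D_0e^{-\kappa t/T}$. It remains to take as $x_\infty$ the point common to all the sets $\Omega(t)$.
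\end{proof}

The next lemma turns partial lower bounds into bounds for the whole group.

\begin{lem}\label{spread}
Consider a normalized solution, and let $\eps>0$ and $T\ge2\ell$.
\begin{itemize}
\item[(a)] If $N\ge3$ and $\min_iP_i\ge\eps$ on $[T-\tb,T]$, then $m(T+\tb+1/K)\ge\rho\eps/5$.
\item[(b)] If $N=2$ and $u_1\ge\eps$ on $[T-2\tb,T]$, then $m(T+1/K)\ge\rho\eps/5$.
\end{itemize}
\end{lem}
\begin{proof}
Set $T_1:=T+1/K$, and note that $(1-e^{-1})e^{-1}>1/5$.

(a) By \eqref{speed}, $P_i\ge\eps/e$ on $[T-\tb,T_1]$ for all $i$. Integrating the first inequality in \eqref{basic} over $[T,T_1]$, we get $u_i(T_1)\ge\rho(1-e^{-1})\eps/e\ge\rho\eps/5$. If $\sigma(t)<T_1\le t$, then $\sigma(t)\in[T-\tb,T_1]$, and so $y_i(t)\ge\rho\eps/e$. Lemma \ref{minp} gives $u_i\ge\rho\eps/5$ on $[T_1,\infty)$.

(b) Now $u_1\ge\eps/e$ on $[T-2\tb,T_1]$. Hence $u_2'\ge-Ku_2+\psi_0\eps/e$ on $[T-\tb,T_1]$, which gives $u_2\ge\rho\eps/5$ on $[T_1-\tb,T_1]$.
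\end{proof}

When $N\ge3$, one agent can be very close to an extreme opinion only if all of them are close to it.

\begin{lem}\label{sync}
For every $\delta\in(0,1)$ there are $\lambda_0,H>0$, depending only on $\delta,\psi_0,K$, with the following property. For every normalized solution with $N\ge3$ and every $t\ge\tb+H$,
$$
p(t)\le\lambda_0\ \Longrightarrow\ q(t)\ge1-\delta,\qquad\quad q(t)\le\lambda_0\ \Longrightarrow\ p(t)\ge1-\delta.
$$
\end{lem}
\begin{proof}
Let $U:=\max_ju_j=1-q$ and $C_h:=e^{Kh}/\rho$. For $t\ge h>0$, \eqref{basic} gives
\begin{equation}\label{AB}
K\int_{t-h}^tP_i(\sigma(s))\,ds\le C_hu_i(t),\qquad u_j(t)\le e^{-\psi_0h}+K\int_{t-h}^tP_j(\sigma(s))\,ds .
\end{equation}
Since $N\ge3$, for all $i,j$ we have
$$
\frac1{N-1}\sum_{l:l\ne i}P_l\ge\frac{N-2}{(N-1)^2}\sum_{k=1}^Nu_k\ge\frac12P_j .
$$
We average the first inequality in \eqref{AB} over the agents other than $i$ and insert the result in the second one. This yields
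\begin{equation}\label{UP}
U(t)\le e^{-\psi_0h}+2C_hP_i(t),\qquad t\ge h,\quad i=1,\dots,N .
\end{equation}
Now let $h'>0$ and $t\ge\tb+h+h'$. For $s\in[t-h',t]$ we have $\sigma(s)\ge h$, so $P_j(\sigma(s))\le U(\sigma(s))$ can be estimated by \eqref{UP}. Using \eqref{AB} with $h'$ in place of $h$, we find, for every $i$,
$$
U(t)\le e^{-\psi_0h'}+Kh'e^{-\psi_0h}+2C_hC_{h'}u_i(t).
$$
Choose $h'$, then $h$, then $\lambda_0$, so that each term is at most $\delta/3$ when $u_i(t)\le\lambda_0$. This proves the first implication, with $H=h+h'$. The second follows by reflection.
\end{proof}

We also need an elementary fact about two sets of times that are forced to alternate.

\begin{lem}\label{alt}
Let $M\ge1$ be an integer and $c>0$, with $c':=(M+2)c<\ell/4$. Let $A,B\subset\R$ be closed sets at distance at least $\ell-c$. Given $t_0\in A$, set $t_k:=t_0+k\ell$ and $J_k:=[t_k-c',t_k+c']$. Assume that every closed interval of length $2\ell$ in $[t_{-2},t_{M+2}]$ meets both $A$ and $B$.

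Then, for $0\le k\le M$, $J_k$ meets $A$ if $k$ is even and $B$ if $k$ is odd. Moreover, $A\cap[t_0,t_M]$ is covered by the $J_k$ with $k$ even, and $B\cap[t_0,t_M]$ by those with $k$ odd.
\end{lem}
\begin{proof}
Let $r\in[t_0-c',t_M+c']$ belong to one of the two sets. The other set misses $(r-\ell+c,r+\ell-c)$. Since it is closed and meets all the intervals of length $2\ell$, it meets both $[r+\ell-c,r+\ell+c]$ and $[r-\ell-c,r-\ell+c]$.

Starting from $r_0=t_0$, we thus find points $r_k$, $-1\le k\le M+1$, lying in $A$ for even $k$ and in $B$ for odd $k$, with $|r_{k+1}-r_k-\ell|\le c$. In particular, $|r_k-t_k|\le|k|c$, which proves the first claim. A point of $A\cap[t_0,t_M]$ lies between $r_{k-1}$ and $r_{k+1}$ for some even $k\in[0,M]$, at distance at least $\ell-c$ from both. So it belongs to $[r_k-2c,r_k+2c]\subset J_k$. The same argument applies to $B$.
\end{proof}

Our examples will first be built with piecewise continuous $\sigma$, for which Lemma \ref{minp} holds with the same proof. The last lemma allows us to return to continuous delays.

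\begin{lem}\label{approx}
Let $\psi$ be locally Lipschitz and fix Lipschitz initial data. Let $x,\tilde x$ be solutions on $[0,T]$ corresponding to piecewise continuous functions $\sigma,\tilde\sigma$ with $-\tau_0\le\sigma(t),\tilde\sigma(t)\le t$. Then
$$
\max_i\max_{[0,T]}|x_i-\tilde x_i|\le C\|\sigma-\tilde\sigma\|_{L^1(0,T)},
$$
where $C$ depends only on $\psi$, $T$ and the initial data.
\end{lem}
\begin{proof}
Both solutions stay in $\Omega$, so they are Lipschitz on $[-\tau_0,T]$, uniformly in $\sigma,\tilde\sigma$. Since $F$ is Lipschitz on $\Omega\times\Omega$, the function $E(t):=\max_i\max_{[0,t]}|x_i-\tilde x_i|$ satisfies $E(t)\le C'\int_0^t(E+|\sigma-\tilde\sigma|)\,ds$. Gronwall's inequality gives the claim.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pmain}

By Lemma \ref{iter}, it suffices to bound $g$ from below for an arbitrary normalized solution.

\begin{proof}[Proof of (i)]
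If $N\ge3$, let $P:=\min_iP_i$ and $Q:=\min_i(1-P_i)$. If $N=2$, let $P:=u_1$ and $Q:=1-u_1$. In both cases $P+Q\ge1/2$; for $N\ge3$ this follows from $|P_i-P_j|\le1/(N-1)$. By \eqref{speed}, $e^{Kt}P$ and $e^{Kt}Q$ are nondecreasing for $t\ge0$. Set $\eps:=e^{-K\ell}/4$.

We claim that one of $P,Q$ is at least $\eps$ on a whole interval $[T-2\ell,T]$ with $T\in[2\ell,3\ell]$. By reflection, we may assume $Q(0)\ge1/4$. Then $Q\ge\eps$ on $[0,\ell]$. If $Q\ge\eps$ on $[0,2\ell]$, the claim holds. Otherwise, $Q(t)<\eps$ for some $t\in(\ell,2\ell]$. Then $Q<1/4$, and hence $P>1/4$, on $[t-\ell,t]$. It follows that $P\ge\eps$ on $[t-\ell,t+\ell]$, as claimed.

Lemma \ref{spread}, possibly after a reflection, gives $g(3\tb+1/K)\ge\rho e^{-K\ell}/20$. Lemma \ref{iter} yields (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Fix an integer $n\ge1$ and $\delta\in(0,1/4)$, and set
$$
\eps:=e^{-K\ell},\qquad\lambda:=2n\eps,\qquad\Lambda:=5\lambda/\rho,\qquad T:=(n+13)\ell,
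$$
$$
M:=n+3,\qquad c:=K^{-1}\ln(20n/\rho),\qquad c':=(M+2)c .
$$
Let $\lambda_0,H$ be as in Lemma \ref{sync}. We take $\tb$ so large that
$$
\tb\ge\max\{H,1/K\},\qquad12c'<\ell,\qquad\Lambda\le\min\{\delta,\lambda_0\},\qquad\lambda e^{K(\ell/2+3c')}\le\delta .
$$
The threshold depends only on $n,\delta,\psi_0,K$. We shall prove that
\begin{equation}\label{goal}
g(T)\ge\frac{2\ell}{\tb}(1-2\delta)\,n\eps .
\end{equation}
Lemma \ref{iter} then gives the rate $(1-2\delta)\frac n{n+13}\cdot\frac{2\eps}{\tb}$, and (ii) follows by taking $n$ large and $\delta$ small.

We may assume $g(T)<\lambda$, since otherwise \eqref{goal} holds. Then
\begin{equation}\label{small}
m(t)<\lambda,\qquad m^*(t)<\lambda,\qquad\forall t\in[0,T].
\end{equation}
So every closed interval of length $\tb$ in $[0,T]$ contains a time at which $p<\lambda$ and a time at which $q<\lambda$.

\medskip
\emph{Case I: $N\ge3$.} Here $\tb=2\ell$. Let
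$$
A:=\{t\ge2\tb:\ p(t)\le\lambda\},\qquad B:=\{t\ge2\tb:\ q(t)\le\lambda\}.
$$
By Lemma \ref{sync}, $q\ge1-\delta$ on $A$ and $p\ge1-\delta$ on $B$. By \eqref{speed} and reflection, the distance between $A$ and $B$ is at least $K^{-1}\ln((1-\delta)/\lambda)\ge\ell-c$. Choose $t_0\in A\cap[6\ell,8\ell]$. Since $[t_{-2},t_{M+2}]\subset[2\tb,T]$, Lemma \ref{alt} applies. Let $s_k$ be the last point of $A\cap J_k$ for even $k$, and of $B\cap J_k$ for odd $k$. Set $\ell_k:=s_{k+1}-s_k$.

Let $k\in[0,n]$ be even. By continuity $p(s_k)=\lambda$, while the minimum of $p$ on $[s_k,s_k+\tb]$ is less than $\lambda$. So this minimum is attained at some $t\in A\cap J_{k+2}$, and
$$
0<t-s_{k+1}\le\min\{\ell_{k+1},\ \tb-\ell_k\}.
$$
Since $p(s_{k+1})-m(s_{k+1})\ge1-\delta-\lambda\ge1-2\delta$, inequality \eqref{speed} gives
\begin{equation}\label{gain}
m(s_k+\tb)-m(s_{k+1})\ge(1-2\delta)e^{-K(t-s_{k+1})}\ge\frac{1-2\delta}2\Big(e^{-K\ell_{k+1}}+e^{-K(\tb-\ell_k)}\Big).
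\end{equation}
For odd $k\in[0,n]$, the same bound holds for $m^*$. The intervals $[s_{k+1},s_k+\tb]\subset[0,T]$ with indices of equal parity are disjoint, because $s_k+\tb\le t_{k+2}+c'<s_{k+3}$. As $m$ and $m^*$ are nonnegative and nondecreasing, we can sum \eqref{gain} over $k=0,\dots,n$. By the arithmetic-geometric mean inequality,
$$
g(T)\ge(1-2\delta)\sum_{k=1}^n\frac{e^{-K\ell_k}+e^{-K(\tb-\ell_k)}}2\ge(1-2\delta)\,ne^{-K\tb/2},
$$
which is \eqref{goal}.

\medskip
\emph{Case II: $N=2$.} Here $\tb=\ell$. For $i=1,2$, let
$$
A_i:=\{t\ge0:\ u_i(t)\le\Lambda\},\qquad B_i:=\{t\ge0:\ u_i(t)\ge1-\Lambda\}.
$$
By Lemma \ref{spread}(b) and \eqref{small}, each of these four sets meets every closed interval of length $2\ell$ in $[0,T-1/K]$. By \eqref{speed}, the distance between $A_i$ and $B_i$ is at least $K^{-1}\ln((1-\Lambda)/\Lambda)\ge\ell-c$.

Apply Lemma \ref{alt} to $A_1,B_1$, starting from some $t_0\in A_1\cap[2\ell,4\ell]$. The interval $[t_0+\ell/2,t_0+3\ell/2]$ misses $A_1$, so by \eqref{small} it contains a point $t_0'\in A_2$. Apply Lemma \ref{alt} also to $A_2,B_2$, starting from $t_0'$. The intervals
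$$
(t_0'+c',\,t_2-c')\qquad\text{and}\qquad(t_2+c',\,t_0'+2\ell-c')
$$
miss $A_1\cup A_2$. By \eqref{small} their lengths are at most $\ell$, that is, $|t_0'-t_1|\le2c'$.

Thus the two agents move in opposite phase. Precisely, let $J_k':=[t_k-3c',t_k+3c']$, $1\le k\le M$. Then $J_k'$ meets $A_1$ and $B_2$ for even $k$, and it meets $A_2$ and $B_1$ for odd $k$. Within $[t_0',t_M]$, each of the four sets is covered by the intervals of the corresponding parity.

Set $r_k:=t_k+\ell/2$, and let $k\in[2,n+1]$ be even. Let $a$ and $b$ be the last points of $A_1\cap J_k'$ and $B_2\cap J_k'$, respectively. On $[a,a+\ell]$ we have $u_1\ge\Lambda$. So the minimum of $p$ on this interval is attained by $u_2$, at some $t\in J'_{k+1}$, and $r_k\le t\le a+\ell\le r_{k+1}$. Using \eqref{speed} twice, and then $\lambda e^{K(r_k-b)}\le\delta$, we obtain
\begin{align*}
m(r_{k+1})-m(r_k)&\ge u_2(t)-m(r_k)\ge e^{-K(t-r_k)}\big((1-\Lambda)e^{-K(r_k-b)}-\lambda\big)\\
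&\ge(1-2\delta)e^{-K(t-b)}\ge(1-2\delta)\,\eps\, e^{K(b-a)}.
\end{align*}
Reflecting and exchanging the agents interchanges $a$ and $b$, so
$$
m^*(r_{k+1})-m^*(r_k)\ge(1-2\delta)\,\eps\, e^{K(a-b)}.
$$
Hence $g(r_{k+1})-g(r_k)\ge2(1-2\delta)\eps$. The same holds for odd $k$, with the agents exchanged. Summing over $k=2,\dots,n+1$ gives \eqref{goal}.
\end{proof}

\section{Optimality of the decay rate}\label{opt}

\begin{proof}[Proof of Theorem \ref{sharp}]
We may assume $d=1$, by placing the opinions on a coordinate axis. Piecewise continuous delays with values in $[0,\tb]$ are limits in $L^1_{\rm loc}$ of continuous ones. By Lemma \ref{approx}, the assumed estimate therefore holds for them too, if the initial data are Lipschitz. Set $t_k:=k\ell$, $\eps:=e^{-K\ell}$ and $\theta:=1/(N-1)$.

\medskip
\emph{Case I: $N\ge3$.} Let $\sigma(t)=t_{k-1}$ on $[t_k,t_{k+1})$, $k\ge0$, so that $\tau(t)\le2\ell=\tb$. We take $x_1=u$ and $x_2=\dots=x_N=v$, with initial data constant on $[-\tb,-\ell]$ and affine on $[-\ell,0]$. If $\psi\equiv K$, the values $u_k=u(t_k)$, $v_k=v(t_k)$ satisfy
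$$
u_{k+1}=\eps u_k+(1-\eps)v_{k-1},\qquad v_{k+1}=\eps v_k+(1-\eps)\big(\theta u_{k-1}+(1-\theta)v_{k-1}\big).
$$
One solution is $u_k=v_k=z_k$, where $z_{-1}=0$ and $z_k-z_{k-1}=(\eps-1)^k$ for $k\ge0$. The numbers $z_k$ are pairwise distinct.

Fix $n\ge1$. The differences $w_k=u_k-v_k$ obey the invertible recursion $w_{k+1}=\eps w_k-\theta(1-\eps)w_{k-1}$. So there are arbitrarily small perturbations of the above initial values for which $w_{n-1}\ne0$. For such data, $u_{n-1}$ differs from $v_{n-1}$ and from all the $u_k,v_k$ with $k\le n-2$. Choose a smooth $\varphi:\R\to[\psi_0,K]$ equal to $\psi_0$ at $u_{n-1}$ and to $K$ at all these other points, and let $\psi(x,y):=\varphi(y)$.

With this $\psi$, the solution is unchanged up to time $t_n$. On $(t_n,t_{n+1})$ it satisfies
$$
u'=K(v_{n-1}-u),\qquad v'=\theta\psi_0(u_{n-1}-v)+(1-\theta)K(v_{n-1}-v).
$$
Let $K':=\theta\psi_0+(1-\theta)K<K$. As the perturbation tends to zero, $D_0\to1$ and $d(t_{n+1})\to(e^{-K'\ell}-e^{-K\ell})|z_n-z_{n-1}|$. Therefore
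$$
(e^{-K'\ell}-e^{-K\ell})(1-\eps)^n\le Ce^{-\gamma(n+1)\ell},\qquad\forall n\ge1,
$$
which forces $\gamma\ell\le-\ln(1-\eps)$.

\medskip
\emph{Case II: $N=2$.} Take $\psi\equiv K$, distinct constant initial data, and $\sigma(t)=t_k$ on $[t_k,t_{k+1})$. Then $w=x_1-x_2$ solves $w'=-K(w+w(t_k))$ on $(t_k,t_{k+1})$. So $w(t_{k+1})=-(1-2\eps)w(t_k)$, and $\gamma\ell\le-\ln(1-2\eps)$.
\end{proof}

\begin{oss}
Theorem \ref{sharp} concerns estimates which, like that of \cite{CP}, depend on $\psi$ only through $\psi_0$ and $K$. In Case I the function $\psi$ depends on $n$. For a fixed locally Lipschitz $\psi$ and $N\ge3$, the diameter eventually decays at the rate given in Corollary \ref{eventual} below.
\end{oss}

\section{Monotone interaction forces}\label{smono}

Fix $i\ne j$, and write $w:=x_i-x_j$ and $\tilde x_l:=x_l(\sigma(t))$. Since the agents $i$ and $j$ receive the same information from all the others,
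\begin{equation}\label{diff}
(N-1)w'=\sum_{l:l\ne i}\big(F(x_i,\tilde x_l)-F(x_j,\tilde x_l)\big)+F(x_j,\tilde x_j)-F(x_j,\tilde x_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{mono}]
Let $\nu:=L/(N-1)<\mu$. By \eqref{diff} and \eqref{muL}, we have $|w|'\le-\mu|w|+\nu|w(\sigma(t))|$ almost everywhere. Thus
\begin{equation}\label{voc}
|w(t)|\le e^{-\mu t}|w(0)|+\nu\int_0^te^{-\mu(t-s)}|w(\sigma(s))|\,ds .
\end{equation}
The number $W:=\limsup_{t\to\infty}|w(t)|$ is at most $D_0$. Under \eqref{forget}, inequality \eqref{voc} gives $W\le(\nu/\mu)W$, so $W=0$.

Assume now \eqref{bounded}. The equation in \eqref{fast} has a unique solution $\gamma\in(0,\mu)$. Fix $T>0$ and let $E$ be the maximum of $e^{\gamma t}|w(t)|$ on $[-\tb,T]$. Since $\nu e^{\gamma\tb}=\mu-\gamma$, \eqref{voc} gives
$$
e^{\gamma t}|w(t)|\le e^{-(\mu-\gamma)t}|w(0)|+\big(1-e^{-(\mu-\gamma)t}\big)E,\qquad t\in[0,T].
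$$
Wherever the maximum is attained, it follows that $E\le\max_{[-\tb,0]}|w|$. This proves \eqref{fast}.
\end{proof}

Together, Theorems \ref{main} and \ref{mono} give an eventual rate that needs no monotonicity assumption.

\begin{cor}\label{eventual}
Let $N\ge3$, let $\psi$ be locally Lipschitz and assume \eqref{bounded}. Given a solution, set $a:=\psi(x_\infty,x_\infty)$, and let $\gamma_\infty>0$ solve $\gamma_\infty+\frac a{N-1}e^{\gamma_\infty\tb}=a$. Then $d(t)=O(e^{-\gamma t})$ for every $\gamma<\gamma_\infty$.
\end{cor}
\begin{proof}
Let $L_\psi$ be a Lipschitz constant of $\psi$ on $\Omega\times\Omega$. On $\Omega(T)$, the inequalities \eqref{muL} hold with $\mu=\min\psi-L_\psi D(T)$ and $L=\max\psi+L_\psi D(T)$, the extrema being taken over $\Omega(T)\times\Omega(T)$. By Theorem \ref{main}, both constants tend to $a$ as $T\to\infty$. Since $N-1\ge2$, we can apply Theorem \ref{mono} from a large time $T$ onwards.
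\end{proof}

\begin{oss}
Let $\psi(x,y)=\tilde\psi(|x-y|)$ with $\tilde\psi\in C^1$, and let $f(r):=r\tilde\psi(r)$. The Jacobian of $z\mapsto\tilde\psi(|z|)z$ is symmetric, and its eigenvalues are among $f'(|z|)$ and $f(|z|)/|z|$. Hence, if $f'>0$ on $[0,D_0]$, then \eqref{muL} holds in any dimension with $\mu=\min_{[0,D_0]}f'$ and $L=\max_{[0,D_0]}f'$. For $\tilde\psi(r)=(1+r^2)^{-\beta}$ with $\beta\le1/2$, this is the case for all initial data.
\end{oss}

\section{Unbounded time delay}\label{unb}

In this section we prove Theorem \ref{iff}. We set $f(s):=\tilde\psi(|s|)s$, $s\in\R$. This function is odd, locally Lipschitz and positive for $s>0$, and $F(x,y)=f(y-x)$.

\begin{proof}[Proof of (b)$\Rightarrow$(a)]
With the notation of Sect.~\ref{smono},
\begin{equation}\label{diff1}
(N-1)w'=\sum_{l:l\ne i,j}\big(f(\tilde x_l-x_i)-f(\tilde x_l-x_j)\big)+\big(f(\tilde x_j-x_i)-f(\tilde x_i-x_j)\big).
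\end{equation}
All the arguments of $f$ lie in $I:=[-D_0,D_0]$. Suppose that $W:=\limsup_{t\to\infty}|w(t)|>0$. By strict monotonicity and compactness, there is $\kappa>0$ such that $f(s')-f(s)\ge\kappa$ whenever $s,s'\in I$ and $s'-s\ge W/2$. There is also $\eta\in(0,W/2)$ such that $f(s')-f(s)\le\kappa/2$ whenever $s,s'\in I$ and $s'-s\le2\eta$.

By \eqref{forget}, $|w(\sigma(t))|\le W+\eta$ for all large $t$. Suppose that $w(t)\ge W-\eta$ at such a time. Then each term of the sum in \eqref{diff1} is at most $-\kappa$, and the sum is not empty because $N\ge3$. The last bracket is at most $\kappa/2$, since
$$
(\tilde x_j-x_i)-(\tilde x_i-x_j)=-w(\sigma(t))-w(t)\le2\eta .
$$
Thus $w'(t)\le-\kappa/(2(N-1))$. It follows that $w\le W-\eta$ eventually. Exchanging $i$ and $j$, the same holds for $-w$, which contradicts the definition of $W$.
\end{proof}

For the converse, we construct a delay that keeps recreating a disagreement. It suffices to do so on a line. We take $x_1=u$, $x_2=\dots=x_N=v$, and use the maximum norm for $z=(u,v)\in\R^2$. With $\theta:=1/(N-1)$, system \eqref{hk} becomes $z'(t)=X_{z(\sigma(t))}(z(t))$, where, for $\zeta=(\zeta_1,\zeta_2)$,
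$$
X_\zeta(u,v):=\big(f(\zeta_2-u),\ \theta f(\zeta_1-v)+(1-\theta)f(\zeta_2-v)\big).
$$
These fields are locally Lipschitz and point inwards on the boundary of every sufficiently large square centered at the origin.

\begin{defn}
Fix a solution $z$ on $[-1,T]$ and a time $S\in[-1,T)$. A \emph{continuation} is an extension of $z$ to an interval $[-1,T']$, $T'\ge T$, such that $\sigma$ is piecewise constant and $S\le\sigma(t)\le t$ on $[T,T']$. We denote by $\mathcal A$ the set of points $\zeta$ such that every continuation can be prolonged to a continuation ending arbitrarily close to $\zeta$. A point is \emph{usable} if it belongs to $\mathcal A\cup z([S,T])$.
\end{defn}

\begin{lem}\label{moves}
The set $\mathcal A$ is closed. Moreover, let $\zeta,\zeta'$ be usable.
\begin{itemize}
\item[(a)] For $\lambda\in[0,1]$, $\mathcal A$ is forward invariant under the flow of $\lambda X_\zeta+(1-\lambda)X_{\zeta'}$.
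\item[(b)] If all the orbits of $X_\zeta$ converge to the same point, then this point is in $\mathcal A$.
\end{itemize}
\end{lem}
\begin{proof}
Closedness follows from the definition.

(a) Let $\xi\in\mathcal A$, and let $\xi'$ be a point of its forward orbit. By the Lie-Trotter product formula, $\xi'$ is approximated arbitrarily well by applying to $\xi$ a finite composition of forward flows of $X_\zeta$ and $X_{\zeta'}$. Fix such a composition. Its endpoint depends continuously on $(\zeta,\zeta',\xi)$. Any continuation can be prolonged so that $z(s)$ and $z(s')$ are as close as we wish to $\zeta$ and $\zeta'$ at some times $s,s'\ge S$. It can then be prolonged again so that it ends as close as we wish to $\xi$. From there, we let $\sigma$ switch between $s$ and $s'$ according to the chosen composition.

(b) If $\zeta=z(s)$ with $s\in[S,T]$, we prolong any continuation by keeping $\sigma=s$ for a long time. If $\zeta\in\mathcal A$, we apply (a) to the orbit starting at $\zeta$ and use closedness.
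\end{proof}

Since $\tilde\psi$ is locally Lipschitz and $\tilde\psi(0)>0$, there is $r_0>0$ such that $f$ is strictly increasing on $[-r_0,r_0]$. This allows us to turn approximate agreement into exact agreement.

\begin{lem}\label{diag}
Let $N\ge3$, and let $\zeta$ be usable, with $|\zeta_1-\zeta_2|\le r_0$. Then $(c,c)\in\mathcal A$ for some $c$ in the closed interval with endpoints $\zeta_1,\zeta_2$.
\end{lem}
\begin{proof}
As a function of $v$, the second component of $X_\zeta$ is positive to the left of this interval, negative to its right, and strictly decreasing on it. So it has a unique zero $v_*$, and all the orbits converge to $(\zeta_2,v_*)$. By Lemma \ref{moves}(b), this point is in $\mathcal A$. Writing $\psi_k:=\tilde\psi(|\zeta_k-v_*|)$, $k=1,2$, we have
$$
|v_*-\zeta_2|=\frac{\theta\psi_1}{\theta\psi_1+(1-\theta)\psi_2}|\zeta_1-\zeta_2|\le\kappa|\zeta_1-\zeta_2| .
$$
As $\theta\le1/2$, we can take $\kappa<1$ depending only on the extrema of $\tilde\psi$ on $[0,r_0]$. Iterating, we obtain points of $\mathcal A$ whose coordinates are the endpoints of nested intervals shrinking to a point $c$. Since $\mathcal A$ is closed, $(c,c)\in\mathcal A$.
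\end{proof}

Suppose now that $f$ is not strictly increasing, so that $f(r_1)\ge f(r_2)$ for some $0<r_1<r_2$. Let $r$ be the smallest maximum point of $f$ on $[0,r_2]$, and let $R$ be the largest minimum point of $f$ on $[r,r_2]$. Then $0<r<R$ and
\begin{equation}\label{rR}
f(s)<f(r)\quad\text{for }s<r,\qquad\qquad f(R)\le f(s)\le f(r)\quad\text{for }s\in[r,R].
\end{equation}
These inequalities allow a disagreement to be copied without loss.

\begin{lem}\label{copy}
Assume \eqref{rR}. Let $\zeta$ be usable, with $0<|\zeta_1-\zeta_2|\le R-r$, and suppose that $(c,c)\in\mathcal A$ whenever $|c-\zeta_2|\le2R$. Then $\mathcal A$ contains $(\zeta_2+r,\zeta_1+r)$ if $\zeta_1>\zeta_2$, and $(\zeta_2-r,\zeta_1-r)$ if $\zeta_1<\zeta_2$.
\end{lem}
\begin{proof}
Since $f$ is odd, the two cases are symmetric. Assume $W:=\zeta_1-\zeta_2>0$. Set $u_*:=\zeta_2+r$ and $\zeta':=(u_*+R,u_*+R)\in\mathcal A$, and choose $\lambda\in(0,1)$ such that $\lambda f(r)=(1-\lambda)f(R)$.

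The first component of $\lambda X_\zeta+(1-\lambda)X_{\zeta'}$ vanishes on the line $u=u_*$. So the orbit starting at $(u_*,u_*)\in\mathcal A$ has the form $(u_*,u_*+w(t))$, where $w(0)=0$ and
$$
w'=-\lambda\theta f(r+w-W)-\lambda(1-\theta)f(r+w)+(1-\lambda)f(R-w).
$$
For $0\le w<W$, \eqref{rR} shows that the right-hand side is strictly greater than $-\lambda f(r)+(1-\lambda)f(R)=0$. Hence $w$ either reaches $W$ or tends to it. By Lemma \ref{moves}, $(u_*,u_*+W)\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
Assume that (b) fails. We first find a finite set $\mathcal Z\subset\R^2$ and $\delta_*>0$ such that, for every choice of $z,S,T$ and every $\delta\in[0,\delta_*]$, the following holds:
\begin{itemize}
\item[$(*)$] if each point of $\mathcal Z$ is within distance $\delta$ of $z([S,T])$, then each point of $\mathcal Z$ is within distance $\delta$ of $\mathcal A$.
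\end{itemize}

\emph{Case I: $N\ge3$.} Then \eqref{rR} holds. Set $Z:=4R+2$ and
$$
\mathcal Z:=\Big\{(-Z,-Z),\ (Z,Z),\ \Big(\frac{R-r}2,0\Big)\Big\},\qquad\delta_*:=\min\Big\{1,\frac{r_0}2,\frac{R-r}8\Big\}.
$$
By Lemma \ref{diag}, $\mathcal A$ contains points $(c_-,c_-)$ and $(c_+,c_+)$ within $\delta$ of the first two points of $\mathcal Z$. The orbit of $X_{(c_+,c_+)}$ starting at $(c_-,c_-)$ runs along the diagonal and tends to $(c_+,c_+)$. So $(c,c)\in\mathcal A$ for all $|c|\le4R+1$.

Let $\zeta\in z([S,T])$ be within $\delta$ of the third point. Then $0<\zeta_1-\zeta_2<R-r$, and both $|\zeta_2|$ and $|\zeta_1+r|$ are at most $2R+1$. Lemma \ref{copy} gives $(\zeta_2+r,\zeta_1+r)\in\mathcal A$. Applying it again, to this new point, we get $\zeta\in\mathcal A$. This proves $(*)$.

\emph{Case II: $N=2$.} Set $\mathcal Z:=\{(1,0)\}$ and $\delta_*:=1/4$. Since $\theta=1$, all the orbits of $X_\zeta$ converge to $(\zeta_2,\zeta_1)$. Two applications of Lemma \ref{moves}(b) show that every usable point is in $\mathcal A$, and $(*)$ follows.

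\medskip
We now build the solution by induction. Let $\delta_n:=(1-2^{-n})\delta_*$, $T_{-1}:=-1$, $T_0:=0$ and $\sigma(0):=0$. Choose a piecewise affine initial datum on $[-1,0]$ passing through all the points of $\mathcal Z$. Suppose that $z$ and a continuous $\sigma$ have been defined up to time $T_n$, that $\sigma(T_n)=T_n$, and that each point of $\mathcal Z$ is within $\delta_n$ of $z([T_{n-1},T_n])$.

Apply $(*)$ with $S=T_{n-1}$ and $T=T_n$. We obtain a continuation up to some time $T_{n+1}\ge T_n+1$ which, during $[T_n,T_{n+1}]$, passes within $\delta_n+2^{-n-2}\delta_*$ of each point of $\mathcal Z$. On $[T_n,T_{n+1}]$, we replace its piecewise constant $\sigma$ by a continuous function, close to it in $L^1$, such that
$$
T_{n-1}\le\sigma(t)\le t,\qquad\sigma(T_n)=T_n,\qquad\sigma(T_{n+1})=T_{n+1}.
$$
By Lemma \ref{approx}, we can do so while changing the solution by at most $2^{-n-2}\delta_*$. Then each point of $\mathcal Z$ is within $\delta_{n+1}$ of $z([T_n,T_{n+1}])$, which completes the induction step.

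The resulting delay $\tau(t)=t-\sigma(t)$ is continuous and nonnegative. It satisfies \eqref{forget}, because $\sigma\ge T_{n-1}$ on $[T_n,T_{n+1}]$. In both cases, $\mathcal Z$ contains a point whose coordinates differ by at least $4\delta_*$. Hence $\limsup_{t\to\infty}d(t)\ge2\delta_*>0$, and (a) fails.
\end{proof}

\begin{oss}
Condition \eqref{forget} cannot simply be omitted from Theorems \ref{mono} and \ref{iff}. If $\psi$ is constant and $\tau(t)=t$, then $x_i(t)-x_j(t)$ tends to $-(x_i(0)-x_j(0))/(N-1)$.
\end{oss}

\end{document}
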